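# What KODA Measures at Small Budgets: A Degree Law for Gaussian Kernel Comparison of Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

KODA (Wu, Jalali and Farnia, 2026) compares two embeddings by maximizing the kernel energy of a direction under one embedding, subject to a budget $\epsilon$ on its energy under the other. We ask how fast the optimal value decays as the budget shrinks, and what the rate says about the embeddings. For Gaussian kernels and a reference embedding with a density, we prove that the value is $\epsilon^{\theta+o(1)}$ with $\theta\in\{1,\frac12,\frac13,\dots\}\cup\{0\}$. The exponent is $1/D$ when the first embedding is a polynomial of degree $D\ge1$ in the reference, and it is zero when no polynomial relation holds. On algebraic varieties the degree is replaced by a rational growth exponent. The same law holds almost surely for kernel matrices and for random Fourier features when the budget is a spectral quantile, and on smooth varieties it holds for each successive KODA direction. As a consequence, the known affine rigidity of the Gaussian kernel space extends to a sharp polynomial rigidity for its fractional powers.

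## 1 Introduction

Kernel matrices built on a shared dataset make it possible to compare embeddings of different dimensions without labels. Given kernels $K_A$ and $K_B$, the KODA method of Wu et al. (2026) searches for discrepancy directions by solving

$$
F(\epsilon)=\sup\big\{\langle x,K_Ax\rangle:\ \langle x,K_Bx\rangle\le\epsilon,\ \|x\|=1\big\}. \tag{1}
$$

Its experiments use Gaussian kernels and set $\epsilon$ to a quantile of the spectrum of $K_B$. The reported strength of a discrepancy is the generalized Rayleigh quotient of the solution, which equals $F(\epsilon)/\epsilon$ when the constraint is active.

Gaussian spectra decay quickly, so a fixed quantile tends to zero faster than any power of the matrix size. The large-sample meaning of this score therefore depends on $F$ near zero. The guarantees of Wu et al. have additive errors that are polynomial in the numbers of samples and features, and they do not reach this range.

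In this work, we determine the decay exponent. Let $U$ and $V$ be the two embeddings of a random input, and suppose that $V$ has a density. We prove that

$$
\lim_{\epsilon\to0}\frac{\log F(\epsilon)}{\log\epsilon}=
\begin{cases}1/\max\{1,D\}&\text{if $U$ is a polynomial of degree $D$ in $V$,}\\ 0&\text{otherwise.}\end{cases}
$$

Apart from boundedness, nothing is assumed about $U$. The exponent does not depend on the bandwidths or on the shape of the density. It equals $1$ for $U=100V$. It equals $0$ for $U=V+10^{-6}\sin V$, as it does for independent nonconstant embeddings.

We then extend the law to KODA as it is run, with finite samples, product kernels, random Fourier features, the quantile rule and deflation. The main difficulty throughout is to show that a small value of $F$, along any one sequence of budgets, forces an exact polynomial identity.

## 2 Related Work

**Contrastive comparison of embeddings.** Contrastive PCA (Abid et al., 2018) studies the trade-off between two covariance forms. SPEC (Jalali et al., 2025) diagonalizes a difference of kernel matrices, and KODA (Wu et al., 2026) introduces (1) for kernels. We know of no earlier study of the small-budget exponent.

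**Rigidity of Gaussian kernel spaces.** The quotient $F(\epsilon)/\epsilon$ is bounded exactly when the kernel space of $U$ is contained in that of $V$. For $U=h(V)$, this is boundedness of a composition operator. Such boundedness forces $h$ to be affine, as shown for the Fock space by Carswell et al. (2003) and for analytic shift-invariant kernels by Ikeda et al. (2022). Ishikawa (2026) treats weighted operators on general holomorphic spaces, and Colbrook et al. (2026) give the Gaussian criterion with the exact norm. These results require exact inclusion. We obtain affineness from $F(\epsilon)\le\epsilon^{1/2+\delta}$ along a single sequence, show that $1/2$ is sharp, and classify all smaller exponents. The underlying link between degree and order of growth under composition goes back to Pólya (1926).

**Polynomial approximation and smooth kernels.** Smale and Zhou (2003) showed that power-law approximation from a Gaussian kernel space requires a smooth target. Belkin (2018) used approximation theory to bound kernel spectra below the sampling error. Barthelmé and Usevich (2021) graded kernel matrices by polynomial degree in the wide-bandwidth limit, and we use a similar grading at fixed bandwidth. Our proofs also draw on Bernstein–Walsh inequalities on varieties (Sadullaev, 1983; Bloom et al., 2015) and on sample compression (Littlestone and Warmuth, 1986).

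## 3 Preliminaries

### 3.1 Kernel operators & KODA values

Let $U\in\mathbb R^{d_A}$ and $V\in\mathbb R^d$ be bounded random vectors with joint law $P$. We absorb the bandwidths into $U$ and $V$. For $x\in L^2(P)$, define

$$
\langle x,K_Ax\rangle=\int\big|\mathbb E[x\,e^{\mathrm i\omega^\top U}]\big|^2\,d\nu_A(\omega),\qquad
\langle x,K_Bx\rangle=\int\big|\mathbb E[x\,e^{\mathrm i\omega^\top V}]\big|^2\,d\nu_B(\omega). \tag{2}
$$

A standard Gaussian $\nu$ gives the *exact* Gaussian kernel. The empirical measure of $r$ independent standard Gaussian vectors gives the *random Fourier feature* (RFF) kernel of Rahimi and Recht (2007). In both cases the operator norm is at most one. Replacing $P$ by the empirical law of $n$ samples gives the kernel matrices divided by $n$.

We write $F_t(\epsilon)$ for the value of the $t$-th KODA direction. It solves (1) among vectors orthogonal to the previous $t-1$ directions, so $F_1=F$.

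### 3.2 Reference laws & relative degree

A law is *diffuse* on an irreducible algebraic set in $\mathbb C^d$ if it is carried by the regular points of that set and gives zero mass to its pluripolar subsets. A point mass counts as diffuse on its point.

**Assumption 3.1.** The law $\mu$ of $V$ has infinite support and is a finite mixture of diffuse laws.

The assumption holds if $V$ has a density on $\mathbb R^d$, on a sphere, or on a product of spheres. It also holds if $V$ has infinite support and is a semialgebraic function of an input with a density (Appendix A.7). This includes ReLU networks with normalized outputs.

Let $Z\subset\mathbb C^d$ be the union of the algebraic sets in the mixture. It is the Zariski closure of the support of $V$.

**Definition 3.2.** If $U=h(V)$ almost surely for a polynomial map $h$, the *relative degree* is

$$
\Delta=\inf\big\{a\ge0:\ |h(z)|=O((1+|z|)^a)\text{ on }Z\big\}.
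$$

If there is no such $h$, we set $\Delta=\infty$.

The restriction of $h$ to $Z$ is unique, so $\Delta$ is well defined. It is the classical growth exponent of $h$ on $Z$ (see Białas-Cież and Klimek, 2022), and it is the ordinary degree when $Z=\mathbb C^d$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

## 4 The degree law for Gaussian kernel operators

### 4.1 The small-budget exponent

**Theorem 4.1.** *Under Assumption 3.1, the exact Gaussian kernels on $L^2(P)$ satisfy*

$$
\lim_{\epsilon\to0}\frac{\log F(\epsilon)}{\log\epsilon}=\min\Big\{1,\frac1\Delta\Big\}.
$$

*Proof.* See Appendices A.1–A.5. ∎

**Idea of the proof.** A budget $\epsilon=m^{-m}$ acts roughly as orthogonality to the polynomials of degree $m$ in $V$. The objective gives weight about $m^{-j}$ to monomials of degree $j$ in $U$. If $U$ has degree $D$, the first monomials to escape the constraint have $j\approx m/D$, and their weight is $\epsilon^{1/D}$.

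For the converse, a small value of $F$ means that many powers $Y^j$ of a coordinate of $U$ are very close to polynomials $p_j(V)$ of degree $m$. The approximate identities $p_1p_j\approx p_{j+1}$ extend from the data to complex points. They force $p_1^j$ to grow like a polynomial of degree $m$, even when $j$ is proportional to $m$. Hence $p_1$ converges to a polynomial of bounded degree.

### 4.2 Polynomial rigidity

**Corollary 4.2.** *Let $V$ have a density on $\mathbb R^d$, let $D\ge1$ be an integer, and let $a>1/(D+1)$. If $F(\epsilon_i)\le\epsilon_i^a$ for some sequence $\epsilon_i\to0$, then $U$ is almost surely a polynomial of degree at most $D$ in $V$. The threshold $1/(D+1)$ cannot be lowered.*

This is Theorem 4.1 with $Z=\mathbb C^d$. The next statement expresses the theorem as an operator inequality.

**Corollary 4.3.** *Under Assumption 3.1,*

$$
\sup\{a\in[0,1]:\ K_A\preceq CK_B^{\,a}\text{ for some }C\}=\min\{1,1/\Delta\}.
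$$

*Proof.* See Appendix A.7. ∎

The inequality $K_A\preceq CK_B^a$ says that the kernel space of $U$ lies in the $a$-th power of the kernel space of $V$, in the sense of Steinwart and Scovel (2012). Thus a map sends the Gaussian space into some positive power of a Gaussian space if and only if it agrees almost surely with a polynomial.

## 5 The degree law for kernel matrices, product kernels and random features

### 5.1 Product kernels and the quantile rule

A product of Gaussian kernels on image and text embeddings is a Gaussian kernel on their concatenation. The joint random features of Wu et al. are the RFF of that kernel. The multi-modal setting is therefore a case of (2). If the normalized embeddings have a joint density, $Z$ is a product of two complex spheres. This set is smooth and irreducible, and it satisfies $Z=-Z$.

Draw $n$ independent samples from $P$. Each kernel may be exact or may use $r$ random frequencies, drawn independently of everything else. Put

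$$
\gamma=\tfrac12\ \text{ for an exact kernel},\qquad \gamma=1\ \text{ for an RFF kernel},
$$

which defines $\gamma_A$ and $\gamma_B$. The budget $\epsilon_n$ is the $k$-th largest eigenvalue of $K_B$. For fixed $q,c_0\in(0,1)$, we assume that $k=k_n$ and $r=r_n$ satisfy:

- $n^{c_0}\le k\le(1-q)n$ and $n^{c_0}\le r\le n^{1/c_0}$.
- If $K_B$ uses RFF, then $k\le(1-q)r$. When $Z=-Z$, it suffices that $k\le(1-q)2r$.

This includes the $q$-quantile of the exact kernel matrix. For $Z=-Z$ and $2r\le n$, it also includes the $q$-quantile of the $2r\times2r$ feature covariance.

### 5.2 Almost sure exponents

**Theorem 5.1.** *Let $\mu$ be diffuse on one irreducible set $Z$ of dimension $s\ge2$. In the setting above, the following hold almost surely as $n\to\infty$.*

*(i) The budget satisfies*

$$
\log\frac1{\epsilon_n}\sim\frac{2\gamma_B}{s}\Big(\frac{s!\,k}{\deg Z}\Big)^{1/s}\log k .
$$

*(ii) The leading direction satisfies*

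$$
\frac{\log F_1(\epsilon_n)}{\log\epsilon_n}\longrightarrow\theta:=\min\Big\{1,\frac{\gamma_A}{\gamma_B\Delta}\Big\}.
$$

*(iii) If $Z$ is smooth and $U$ has infinite support, the same limit holds for $F_t$, for every fixed $t$.*

*Proof.* See Appendices A.1–A.6. ∎

**Discussion.** When both kernels are exact, or both use RFF, the exponent is that of Theorem 4.1. If $\theta<1$, the score $F_1(\epsilon_n)/\epsilon_n$ grows like $\exp(\Theta(k^{1/s}\log k))$, with the constant given by (i) and (ii). It therefore has no finite large-sample limit.

Random features double the logarithmic decay rate of the spectrum. This effect cancels when both sides use them. In contrast, comparing an exact kernel against its own RFF approximation gives $\theta=1/2$, the same exponent as a quadratic distortion.

## 6 Analytical Examples

**Proposition 6.1.** *Let $\theta$ be the exponent in Theorem 4.1.*

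*(a) The exponent is always rational, and every rational number in $[0,1]$ occurs.*

*(b) If $V$ has a density on a product of spheres of positive dimension, then $\Delta$ is the least degree of a polynomial map with $U=h(V)$. Hence $\theta\in\{1,\frac12,\frac13,\dots\}\cup\{0\}$.*

*(c) If $U$ and $V$ are piecewise affine functions of an input with a density, with finitely many polyhedral pieces, then $\theta\in\{0,1\}$.*

Part (c) is a zero–one law for pairs of ReLU networks. The next example shows that some assumption on the reference law is necessary.

**Proposition 6.2.** *Let $V=2^{-i}$ with probability $2^{-i}$ for $i\ge1$, and let $U=\sin V$. Then $\Delta=\infty$, but $F(\epsilon)=\epsilon^{1+o(1)}$.*

Both propositions are proved in Appendix A.7.

## 7 Conclusion and Limitations

The small-budget exponent of Gaussian KODA is determined by the polynomial degree of one embedding over the other. The law persists under sampling, random features and deflation. Consequently, a very large Rayleigh quotient at a small budget need not indicate a difference in cluster structure.

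The results are asymptotic in fixed dimension, and we give no convergence rate. The relevant polynomial degree grows like $k^{1/s}$, so present experiments on high-dimensional embeddings may be far from the limit. We make no claim about the clusters found in those experiments. Theorem 5.1 does not cover curves or mixtures of varieties, and the finer decay of $F$ when $\theta=0$ remains open.

## Appendix A. Proofs

We write $\mathcal P_m$ for the polynomials of degree at most $m$, where $m\ge1$, and $\|p\|_1$ for the sum of the absolute values of the coefficients. Constants $C$ do not depend on $m$ and may change from line to line.

### A.1 Polynomial and sampling inequalities

We use the following published results.

**(F1)** (Sadullaev, 1983; Zeriahi, 1991.) Let $Z$ be an irreducible algebraic set, and let $B$ be a closed coordinate ball in its regular part $Z_{\rm reg}$. There is $C$ such that $|p(z)|\le(C(1+|z|))^m\max_B|p|$ for all $p\in\mathcal P_m$ and $z\in Z$.

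**(F2)** (Gunning and Rossi, 1965.) The holomorphic functions on an algebraic set $Z$ are the restrictions of entire functions. They form a Fréchet space under locally uniform convergence, and every locally bounded sequence has a convergent subsequence.

**(F3)** (Björk, 1974.) There is $c_Z$ such that, for every integer $j\ge0$, a holomorphic function on $Z$ that is $O((1+|z|)^j)$ is the restriction of a polynomial of degree at most $j+c_Z$.

Statement (F3) passes from components to finite unions. Indeed, if $p_1,p_2$ represent the function on $Z_1,Z_2$, then $p_1-p_2$ lies in $I(Z_1)+I(Z_2)$ locally analytically, and hence algebraically. Division by a graded Gröbner basis gives $p_1-p_2=g_1+g_2$ with $g_i\in I(Z_i)$ and a bounded increase in degree. Then $p_1-g_1$ represents the function on the union.

**Lemma A.1.** *Let $\mu$ be a finite mixture of diffuse laws, not necessarily of bounded support. There is $\beta_0<1$, equal to $0$ for a single diffuse law, with the following property. For each $\beta>\beta_0$ there is $C$ such that*

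$$
|p(z)|\le(C(1+|z|))^m\sup_E|p|\qquad\text{whenever } p\in\mathcal P_m,\ z\in Z,\ \mu(E)\ge\beta .
$$

*Proof.* Consider one diffuse law on a set of positive dimension. If the claim fails, (F1) gives $p_i\in\mathcal P_{m_i}$ and sets $E_i$ with $\mu(E_i)\ge\beta$, such that $u_i=m_i^{-1}\log|p_i|$ satisfies $\max_Bu_i=0$ and $u_i\le-2^i$ on $E_i$.

By (F1), the $u_i$ are locally uniformly bounded above on the connected manifold $Z_{\rm reg}$. The compactness theorem for plurisubharmonic functions (Hörmander, 1994) shows that they are bounded in $L^1_{\rm loc}$. Hence $\sum_i2^{-i}u_i$ is plurisubharmonic and not identically $-\infty$. It equals $-\infty$ on $\limsup_iE_i$, which has measure at least $\beta$. This contradicts diffuseness.

Point masses are trivial. For a mixture with least weight $\pi$, take $\beta_0=1-\pi/2$, so that $E$ has measure at least $1/2$ under every component. ∎

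**Lemma A.2.** *If $p\in\mathcal P_m$ and $|p(z)|\le(1+|z|)^m$ on $Z$, then $p$ agrees on $Z$ with some $p'\in\mathcal P_m$ satisfying $\|p'\|_1\le C^m$.*

*Proof.* Let $\tilde Z\subset\mathbb C^{d+1}$ be the closed cone generated by $\{1\}\times Z$. The degree-$m$ homogenization $\tilde p$ satisfies $|\tilde p(\zeta)|\le(2|\zeta|)^m$ on $\tilde Z$. By (F2) and the open mapping theorem, there are $\rho,C$, independent of $p$ and $m$, such that $\tilde p|_{\tilde Z}$ has an entire extension bounded by $C(2\rho)^m$ on the unit polydisc. The degree-$m$ homogeneous part of this extension still equals $\tilde p$ on the cone. Apply Cauchy's estimates to it and dehomogenize. ∎

**Lemma A.3.** *Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $\mathcal W$ be a fixed real or complex space of measurable functions, of dimension at most $(1-q)n$. With probability at least $1-2^{-n}$, there is a set $E$ of measure at least $4^{-1/q}$ under the sampling law such that*

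$$
\sup_E|f|\le n\Big(\frac1n\sum_i|f(\xi_i)|^2\Big)^{1/2}\qquad\text{for all }f\in\mathcal W.
$$

*Proof.* Let $\Phi$ be the vector of functions in a basis of $\mathcal W$. For $I\subset[n]$ with $|I|\le(1-q)n$, put

$$
E_I=\Big\{\xi:\ \Phi(\xi)=\sum_{i\in I}c_i\Phi(\xi_i)\text{ for some }|c_i|\le1\Big\}.
$$

The stated inequality holds on each $E_I$. Choose $I$ to index a maximal-volume basis among the sampled vectors. By Cramer's rule, $E_I$ contains every sample.

For fixed $I$, condition on the samples indexed by $I$. The probability that $E_I$ has measure below $4^{-1/q}$ and contains all remaining samples is at most $4^{-n}$. A union bound over at most $2^n$ sets $I$ finishes the proof. ∎

### A.2 A polynomial model for the kernels and proof of Theorem 5.1(i)

We prove the two theorems together, along a sequence on which an integer $m$ tends to infinity. Inner products and norms refer to the population or empirical law, as appropriate. We write $a\lesssim b$ for $a\le m^{o(m)}b$, uniformly in the vectors and indices involved. This notation absorbs factors $C^m$.

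*Population setting.* Take any sequence $\epsilon\to0$, and let $m$ be least with $m^{-m}\le\epsilon$. Here $t=1$ and $\gamma_A=\gamma_B=1/2$.

*Sample setting.* The Hilbert function $N(m)=\dim\mathcal P_m|_Z$ satisfies $N(m)\sim(\deg Z)m^s/s!$. Let $m$ be least with $N(m)\ge k$. Then $n,r\le m^{O(1)}$, and $m=o(k)$ because $s\ge2$. Fix $\delta_0\in(0,1)$ so small that $m'=\lfloor(1+\delta_0)m\rfloor$ eventually satisfies

$$
N(m'+1)+2m+1\le\frac{1-q/2}{1-q}\,k. \tag{3}
$$

All failure probabilities below are summable in $n$, so the resulting estimates hold almost surely for large $n$.

In both settings we have two properties.

**(M)** For every fixed polynomial $f$ in $(U,V)$, $\|f\|\to\|f\|_{L^2(P)}$.

**(S)** There is a fixed $\beta>\beta_0$ such that, for each fixed linear form $Y$ of $U$, there is an event of $P$-probability at least $\beta$ on which

$$
|f|\lesssim\|f\|\qquad\text{for all } f\in\mathcal P_m(V)+\operatorname{span}\{Y^j:j\le2m\}.
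$$

For samples, (M) is the strong law, and (S) follows from (3) and Lemma A.3. For the population, (M) is trivial. To get (S), apply Markov's inequality to $\sum_i\phi_i^2$, where $(\phi_i)$ is an orthonormal basis of the displayed space.

For $W\in\{U,V\}$, with its operator $K$ and parameter $\gamma$, define

$$
M^W_\ell(x)^2=\sum_{|\alpha|\le\ell}m^{-2\gamma|\alpha|}\langle x,W^\alpha\rangle^2,\qquad \ell\in\{m-1,m,m',3m\}.
$$

**Lemma A.4.** *For all $x$,*

$$
\|K^{1/2}x\|\lesssim M^W_\ell(x)+m^{-\gamma\ell}\|x\|. \tag{4}
$$

*For an exact kernel, all $x$ also satisfy*

$$
M^W_\ell(x)\lesssim\|K^{1/2}x\|+m^{-\gamma\ell}\|x\|. \tag{5}
$$

*For an RFF kernel, (5) holds for all $x$ if $W=V$ and $\ell\le m'$. It also holds on any subspace of bounded dimension chosen independently of that kernel's frequencies.*

*Proof.* By (2), $\|K^{1/2}x\|$ is the $L^2(\nu)$ norm of $\hat x(\omega)=\mathbb E[xe^{\mathrm i\omega^\top W}]$. Its Taylor polynomial is

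$$
T_x(\omega)=\sum_{|\alpha|\le\ell}\frac{\mathrm i^{|\alpha|}\omega^\alpha}{\alpha!}\langle x,W^\alpha\rangle .
$$

For $|\alpha|\le3m+1$, the ratio $m^{|\alpha|}/\alpha!$ lies between $C^{-m}$ and $C^m$. For $j\le3m+1$, we have $\||\omega|^j\|_{L^2(\nu)}\lesssim m^{(1-\gamma)j}$. This is the Gaussian moment bound in the exact case. In the RFF case, it holds because eventually all frequencies have norm at most $\log r$. Since $W$ is bounded, it follows that

$$
\|\hat x-T_x\|_{L^2(\nu)}\lesssim m^{-\gamma\ell}\|x\|,\qquad \|T_x\|_{L^2(\nu)}\lesssim M^W_\ell(x).
$$

This proves (4) and reduces (5) to $M^W_\ell(x)\lesssim\|T_x\|_{L^2(\nu)}$.

Up to factors $C^m$, $M^W_\ell(x)$ is the coefficient norm of $T_x(m^{1-\gamma}\omega)$. Apply Lemma A.1 to the Gaussian law, followed by Cauchy's estimates. It then suffices to show that $|T_x(m^{1-\gamma}\omega)|\lesssim\|T_x\|_{L^2(\nu)}$ on a set whose Gaussian measure is bounded below.

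In the exact case, the Gaussian density is at least $e^{-Cm}$ on the unit cube dilated by $\sqrt m$. Chebyshev's inequality gives the bound on half of the unit cube.

In the RFF case, Lemma A.3 applied to the frequencies gives the bound, provided the $T_x$ lie in a space of dimension at most $(1-q/2)r$ that is independent of the frequencies. This covers subspaces of bounded dimension. For $W=V$, the polynomial $T_x$ depends linearly on the functional that $x$ induces on $\mathcal P_\ell|_Z$. It therefore lies in a fixed space of dimension $N(\ell)$, and (3) applies when $k\le(1-q)r$.

If $Z=-Z$, treat the real and imaginary parts of $T_x$ separately. They involve the even and odd parts of $\mathcal P_\ell|_Z$. Multiplication by a coordinate that is not identically zero on $Z$ is injective and reverses parity. Each part thus has dimension at most $N(\ell+1)/2$, and (3) applies when $k\le(1-q)2r$. ∎

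**Lemma A.5.** *In both settings, $\epsilon=m^{-2\gamma_Bm+o(m)}$, and eventually $K_B$ has at least $t$ eigenvalues that are at most $\epsilon/16$.*

*Proof.* For the population, use the definition of $m$ and the compactness of $K_B$ on the infinite-dimensional space $L^2(P)$.

For samples, (4) gives $\|K_B^{1/2}x\|\lesssim m^{-\gamma_B\ell}\|x\|$ on $\mathcal P_\ell(V)^\perp$. Taking $\ell=m-1$, for which $N(\ell)<k$, yields $\epsilon\lesssim m^{-2\gamma_Bm}$.

Conversely, let $x=p(V)$ with $p\in\mathcal P_m$. By (S) and Lemmas A.1 and A.2, we may arrange $\|p\|_1\lesssim\|x\|$ without changing $p$ on $Z$. In particular, these vectors form a space of dimension $N(m)\ge k$. Expanding $\|x\|^2=\langle x,p(V)\rangle$ gives $M^V_{m'}(x)\gtrsim m^{-\gamma_Bm}\|x\|$. By (5) with $\ell=m'$, we obtain $\|K_B^{1/2}x\|\gtrsim m^{-\gamma_Bm}\|x\|$. Hence $\epsilon\gtrsim m^{-2\gamma_Bm}$.

Finally, at least $n-N(m')\ge qn/2$ eigenvalues are $\lesssim m^{-2\gamma_Bm'}$, and so are eventually below $\epsilon/16$. ∎

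Since $m\sim(s!\,k/\deg Z)^{1/s}$, this proves Theorem 5.1(i).

Define the norm $\|x\|_*^2=\|x\|^2+\epsilon^{-1}\langle x,K_Bx\rangle$. Lemmas A.4 and A.5, with $\ell=m$, give

$$
|\langle x,V^\alpha\rangle|\lesssim m^{-\gamma_B(m-|\alpha|)}\|x\|_*\qquad(|\alpha|\le m), \tag{6}
$$

$$
\|x\|_*\lesssim\|x\|\qquad(x\perp\mathcal P_m(V)). \tag{7}
$$

### A.3 The upper bound on the KODA value

We show that $F_t(\epsilon)\le F_1(\epsilon)\le\epsilon^{\theta-o(1)}$. If $\Delta=\infty$, this follows from $F_1\le1$.

Otherwise, fix $\delta>0$ and an integer $L\ge(1+c_Z)/\delta$. By (F3), each monomial of degree $L$ in $U$ is a polynomial of degree at most $(\Delta+\delta)L$ in $V$. Split a general monomial into such blocks and a bounded remainder. This writes $U^\alpha$ as a polynomial in $V$ of degree at most $(\Delta+\delta)|\alpha|+C$ and coefficient norm at most $C^{|\alpha|+1}$.

A feasible $x$ has $\|x\|_*\le\sqrt2$. Let $|\alpha|=am\le3m$. Use (6) if the degree above is at most $m$, and Cauchy–Schwarz otherwise. This gives

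$$
m^{-\gamma_A|\alpha|}|\langle x,U^\alpha\rangle|\lesssim m^{-m[\gamma_Aa+\gamma_B(1-(\Delta+\delta)a)_+]}\le m^{-m\min\{\gamma_B,\ \gamma_A/(\Delta+\delta)\}} .
$$

Apply (4) to $U$ with $\ell=3m$. Its last term is smaller than this bound because $3\gamma_A>\gamma_B$. Squaring, using Lemma A.5 and letting $\delta\to0$ proves the claim.

### A.4 From a small KODA value to polynomial approximation

Write $M=M^U_{3m}$, and define the singular value

$$
\sigma_t=\max_{\dim\mathcal L=t}\ \min_{0\ne x\in\mathcal L}\frac{M(x)}{\|x\|_*}.
$$

By the min–max theorem, $M\le\sigma_t\|\cdot\|_*$ on a subspace $\mathcal H$ of codimension less than $t$.

**Lemma A.6.** *If $t=1$ or $U$ has infinite support, then $F_t(\epsilon)\gtrsim\sigma_t^2\gtrsim\epsilon$.*

*Proof.* Fix $t$ monomials in $U$ that are linearly independent in $L^2(P)$. By (M), $M(x)\gtrsim\|x\|$ on their span. Since $\|x\|_*^2\le2\|x\|^2/\epsilon$, we get $\sigma_t^2\gtrsim\epsilon$.

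An optimal subspace $\mathcal L$ can be chosen independently of the frequencies of $K_A$. It contains a vector $x$ that is orthogonal to the earlier directions and has $\|x\|_*=1$. Inequality (5), together with $3\gamma_A>\gamma_B$, gives $\|K_A^{1/2}x\|\gtrsim\sigma_t$.

By Lemma A.5, there is a unit vector $y$ orthogonal to the earlier directions with $\|K_B^{1/2}y\|\le\sqrt\epsilon/4$. The line $x/2+\lambda y$ meets the unit sphere on both sides of $x/2$, with $|\lambda|\le3/2$. Both intersection points are feasible, since $\frac12+\frac38<1$. By convexity, one of them has objective at least $\langle x,K_Ax\rangle/4$. ∎

It remains to exclude the possibility that $F_t(\epsilon)\le\epsilon^{\theta'}$ along a subsequence, for some $\theta'>\theta$. Suppose this happens. Lemma A.6 gives $\theta'\le1$, so $\theta=\gamma_A/(\gamma_B\Delta)$. We may therefore fix $\tau$ with

$$
1/\Delta<\tau<\theta'\gamma_B/\gamma_A\le2. \tag{8}
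$$

We will derive $\Delta\le1/\tau$, which is a contradiction.

Fix a linear form $Y$ of $U$, and let $\Pi$ be the orthogonal projection onto $\mathcal P_m(V)^\perp$. Let $\mathcal Q$ consist of the real univariate polynomials $Q$ of degree at most $\tau m$ with $\Pi Q(Y)\in\mathcal H$. Membership imposes at most $t-1$ linear conditions.

For $Q\in\mathcal Q$, write $x=\Pi Q(Y)=Q(Y)-p_Q(V)$ with $p_Q\in\mathcal P_m$. By (7) and Lemma A.6,

$$
\|x\|^2=\langle x,Q(Y)\rangle\lesssim m^{\gamma_A\tau m}\|Q\|_1M(x)\lesssim m^{(\gamma_A\tau-\theta'\gamma_B)m}\|Q\|_1\|x\| .
$$

By (8) and (S), there is $c>0$ such that

$$
|Q(Y)-p_Q(V)|\le m^{-cm}\|Q\|_1\qquad\text{for all }Q\in\mathcal Q. \tag{9}
$$

This bound holds both in the norm $\|\cdot\|$ and pointwise on one event $\mathcal E$ of $P$-probability at least $\beta$.

Lemma A.1 now has two consequences. First, since $Y$ is bounded,

$$
|p_Q(z)|\le(C(1+|z|))^m\qquad(z\in Z,\ \|Q\|_1\le1). \tag{10}
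$$

Second, call a polynomial $g$ *negligible* if it has degree $O(m)$ and $|g(V)|\le C^mm^{-cm}$ almost surely on $\mathcal E$. On each compact subset of $Z$, negligible polynomials eventually satisfy

$$
|g|\le m^{-cm/2}. \tag{11}
$$

### A.5 Proof of Theorem 4.1 and Theorem 5.1(ii)

Let $t=1$, so that $\mathcal Q$ contains all polynomials of degree at most $J=\lfloor\tau m\rfloor$. Write $p_j$ for the approximant of $Y^j$. By (9), the polynomials $p_1p_j-p_{j+1}$ are negligible, uniformly in $j<J$. We have the identity

$$
p_1^J-p_J=\sum_{j=1}^{J-1}p_1^{J-1-j}\,(p_1p_j-p_{j+1}).
$$

Fix a compact subset of $Z$. At its points with $|p_1(z)|\ge1$, (11) bounds the right side by $|p_1(z)|^J/2$ for large $m$. Hence (10) gives

$$
|p_1(z)|^J\le2(C(1+|z|))^m,
$$

where $C$ does not depend on the compact set.

Since $m/J\to1/\tau$, the polynomials $p_1$ are locally bounded on $Z$. By (F2), a subsequence converges to a holomorphic function $h$ with $|h(z)|\le(C(1+|z|))^{1/\tau}$. By (F3), $h$ is a polynomial. The convergence is uniform on the support of $V$, so (9) and (M) give $Y=h(V)$ almost surely.

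Applying this to each coordinate of $U$ gives $\Delta\le1/\tau$, contradicting (8). Together with Appendix A.3, this proves both statements. ∎

### A.6 Proof of Theorem 5.1(iii)

Here $Z$ is smooth and irreducible. A generic linear form $Y$ of $U$ has infinite support, and such forms span all linear forms. It suffices to prove the conclusion of Appendix A.5 for such a $Y$.

**Step 1: approximants of low-degree polynomials converge.** Let $Q\in\mathcal Q$, possibly depending on $m$, have degree at most $2t$ and $\|Q\|_1\le1$. We claim that a subsequence of $p=p_Q$ converges locally uniformly on $Z$ to a polynomial.

Put $J=\lfloor\tau m/(3t)\rfloor$. For $1\le j\le J$, a dimension count gives $S_j$ of degree less than $t$, with $\|S_j\|_1=1$, such that $Q^j\cdot(S_j\circ Q)\in\mathcal Q$. Let $p_j$ be its approximant, and put $S_0=p_0=1$. By (9), the polynomials

$$
p_{j+1}\,S_j(p)-p\,p_j\,S_{j+1}(p)
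$$

are negligible.

For large $\rho$, the set $Z_\rho=Z\cap\{|z|\le\rho\}$ contains the support of $V$. It is also connected, being a deformation retract of $Z$ (Bochnak et al., 1998, §9.3). Consider a point of $Z_\rho$ where $|p|\ge1$. There are two cases.

- Suppose $|S_j(p)|\ge e^{-m}$ for all $j$. Then $f_j=p_j/S_j(p)$ satisfies $f_0=1$ and $|f_{j+1}-pf_j|\le e^{2m}m^{-cm/2}$. Telescoping and (10) give $|p|^J\le2|f_J|\le(C\rho)^m$. Thus $\log|p|\le C'\log\rho$, with $C'$ independent of $\rho$.
- Suppose $|S_j(p)|<e^{-m}$ for some $j$. If $y_i$ are the roots of $S_j$, then $|S_j(y)|\ge\prod_i|y-y_i|/(1+|y_i|)$. Hence $\log|p|$ is within $O(e^{-m/t})$ of some $\log|y_i|$. Over all $j$, these exceptional values form a set of length $o(1)$.

The range of $|p|$ on $Z_\rho$ is an interval, and by (9) it contains a value at most $C$. Therefore $\log|p|\le C'\log\rho+1$ throughout $Z_\rho$, for each large $\rho$ and all sufficiently large $m$. The claim follows from (F2) and (F3).

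**Step 2: $Y$ is a rational function of $V$.** A dimension count gives $S$ of degree at most $2t-2$, with $\|S\|_1=1$, such that $S(y)$ and $yS(y)$ both lie in $\mathcal Q$. Pass to a subsequence on which $S\to S_\infty\ne0$. By Step 1, (9) and (M), there are fixed polynomials $h_0,h_1$ with

$$
S_\infty(Y)=h_0(V),\qquad YS_\infty(Y)=h_1(V)\qquad\text{almost surely.}
$$

Since $Y$ has infinite support, $h_0$ is not identically zero on $Z$. Diffuseness gives $h_0(V)\ne0$ almost surely. Thus $Y=h(V)$ for the nonconstant rational function $h=h_1/h_0$.

**Step 3: the sharp growth bound.** Now put $J=\lfloor\tau m\rfloor-t$. Choose $R$ of degree less than $t$, with $\|R\|_1=1$, such that $y^JR(y)\in\mathcal Q$. Let $p$ be its approximant, and pass to a subsequence on which $R\to R_\infty\ne0$. The polynomial $h_0^{J+t}\,(h^JR(h)-p)$ is negligible. At each $z\in Z$ with $h_0(z)\ne0$, (10) and (11) therefore give, for large $m$,

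$$
|h(z)|^J\,|R(h(z))|\le(C(1+|z|))^m+1 .
$$

If also $R_\infty(h(z))\ne0$, taking $J$-th roots yields $|h(z)|\le(C(1+|z|))^{1/\tau}$.

The excluded points lie in a proper algebraic subset of the manifold $Z$. By Riemann's extension theorem, $h$ is holomorphic on $Z$ with the same bound, and by (F3) it is a polynomial. Again $\Delta\le1/\tau$, contradicting (8). ∎

### A.7 Proofs of the remaining statements

**Examples of Assumption 3.1.** Pluripolar subsets of $\mathbb C^s$ meet $\mathbb R^s$ in Lebesgue null sets. Using real-analytic charts, this covers densities on $\mathbb R^d$ and on products of spheres.

For a semialgebraic map, discard a null set and split the input space into finitely many connected open sets on which the map is analytic of constant rank $s$. The Zariski closure of each image is irreducible of dimension $s$. Off a further null set, the map is a submersion into the regular real points of that closure. Each conditional law is therefore diffuse.

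**Proof of Corollary 4.3.** If $K_A\preceq CK_B^a$, Jensen's inequality gives $F(\epsilon)\le C\epsilon^a$. Hence $a\le\min\{1,1/\Delta\}$.

Conversely, let $0<a<a'<\min\{1,1/\Delta\}$. Then $F(\epsilon)\le C\epsilon^{a'}$, so $K_A$ vanishes on $\ker K_B$. Let $x_i$ be the component of $x$ in the spectral interval $(2^{-i-1},2^{-i}]$ of $K_B$. By Cauchy–Schwarz,

$$
\|K_A^{1/2}x\|\le C\sum_i2^{-ia'/2}\|x_i\|\le C\|K_B^{a/2}x\| .\qquad∎
$$

**Proof of Proposition 6.1.** (a) For a polynomial $h$, the function $\rho\mapsto\max_{Z\cap\{|z|\le\rho\}}|h|$ is semialgebraic. It is therefore zero or asymptotic to a constant times a rational power of $\rho$. For $\xi$ uniform on $[0,1]$ and integers $a\ge b\ge1$, the pair $U=\xi^a$, $V=(\xi,\xi^b)$ has exponent $b/a$. Taking $U=e^\xi$ gives exponent zero.

(b) Represent a coordinate of $U$ by a polynomial of least degree $D\ge1$. Its top-degree form is not in the ideal generated by the blockwise sums of squares, since otherwise the sphere equations would lower its degree. That ideal is radical. So the form is nonzero at some $\zeta$ whose blocks satisfy $\zeta_i^\top\zeta_i=0$ and $\zeta_i\ne0$. If the spheres have radii $R_i$, the curve with blocks

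$$
\lambda\zeta_i+\frac{R_i^2\,\overline{\zeta_i}}{2\lambda|\zeta_i|^2}
$$

lies in $Z$. The polynomial grows like $\lambda^D$ along it, so its growth exponent is $D$.

(c) The set $Z$ is the union of the complexified affine hulls of the images of the common pieces that have positive mass. If $U=h(V)$, then on each piece this is a polynomial identity in the input on a set of positive Lebesgue measure. It thus holds identically, and $h$ is affine on the corresponding hull. Hence $\Delta\le1$ or $\Delta=\infty$. ∎

**Proof of Proposition 6.2.** The identity theorem gives $\Delta=\infty$. For exact population kernels, (4), (6) and Lemma A.6 do not use diffuseness of $\mu$. In particular, $F(\epsilon)\gtrsim\epsilon$.

Fix $\delta\in(0,1)$. For $j\le3m$, interpolate $\sin^jv$ at the $L=\lfloor\delta m\rfloor$ largest atoms. Cauchy's formula on $|z|=2$ bounds all divided differences by $C^m$. The Newton interpolant therefore has coefficient norm at most $C^m$, and its error on the support is at most $C^m2^{-L^2/2}$.

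By (6), every feasible $x$ satisfies $|\langle x,U^j\rangle|\lesssim m^{-(1-\delta)m/2}$. Inequality (4) gives $F(\epsilon)\lesssim\epsilon^{1-\delta}$, and $\delta$ was arbitrary. ∎
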